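# A row-by-row proof of the partial condition number formula for the equality constrained linear least squares problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Wang found a closed formula for the condition number of a linear function of the solution of $\min_{Bx=d}\|b-Ax\|_2$, with a weighted Frobenius norm on the data and the Euclidean norm on the output. A short, self-contained proof is given here under their assumptions: $B$ has full row rank, and the null spaces of $A$ and $B$ meet only in zero. Every row of the data, whether an observation or a constraint, contributes a block of the same form to the derivative. The formula therefore follows by multiplying one block by its transpose and summing over the rows. The proof uses no Kronecker product, matrix decomposition, adjoint operator or quoted block inverse. The same derivative gives the condition number for linearly structured perturbations.

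**Keywords** Linear least squares problem · Equality constraint · Partial condition number · Weighted Frobenius norm

**Mathematics Subject Classification** 65F20 · 65F35 · 15A12

## 1 Introduction and preliminaries

Given $A\in\mathbb R^{m\times n}$, $B\in\mathbb R^{s\times n}$, $b\in\mathbb R^m$ and $d\in\mathbb R^s$ with $m+s\ge n\ge s\ge0$, the equality constrained linear least squares problem is

$$
{\rm LSE:}\qquad \min_{Bx=d}\|b-Ax\|_2. \tag{1.1}
$$

Our standing assumption is the usual one [4],

$$
{\rm rank}(B)=s,\qquad {\rm null}(A)\cap{\rm null}(B)=\{0\}. \tag{1.2}
$$

In particular, $A$ may be rank deficient. With $\dagger$ denoting the Moore–Penrose inverse, put

$$
P=I_n-B^\dagger B,\quad K=(AP)^\dagger,\quad G=(I_n-KA)B^\dagger,\quad H=KK^T=((AP)^TAP)^\dagger. \tag{1.3}
$$

The matrix $G$ is often written $B_A^\dagger$. The solution of (1.1) is $x=Kb+Gd$, as will be rederived below, and its residual is $r=b-Ax$.

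A partial condition number measures the sensitivity of $L^Tx$ for a fixed $L\in\mathbb R^{n\times k}$. The notion is due to Cao and Petzold [5] for linear systems, and Arioli, Baboulin and Gratton [2] developed it for unconstrained least squares. Li and Wang [12] treated (1.1). They measured the data by

$$
\|(\alpha_AA,\alpha_BB,\alpha_bb,\alpha_dd)\|_F=\left(\alpha_A^2\|A\|_F^2+\alpha_B^2\|B\|_F^2+\alpha_b^2\|b\|_2^2+\alpha_d^2\|d\|_2^2\right)^{1/2}, \tag{1.4}
$$

where the four weights are positive, extending a norm of Gratton [10]. Their main result [12, Theorem 2.2] is Theorem 2.2 below.

The proof in [12] quotes the derivative of the solution, writes it with Kronecker products, and removes a cross term by means of the generalized singular value decomposition (SVD). Wang, Li and Yang [15] later treated the indefinite problem, also with Kronecker products and with $A$ of full column rank. Ahmad and Khatun [1] applied the Kronecker method to double saddle point systems. The work closest to ours is that of Diao [7]. He obtained the derivative from the known inverse of the augmented matrix [6, 9] and then, following Baboulin and Gratton [3], used its adjoint to find mixed and componentwise condition numbers. Normwise formulae also appear in [8] and, for a weighted problem, in [14]. The full texts of these last two papers were not consulted.

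This paper contributes a simpler proof of the formula of Li and Wang. We stack $A$ on $B$ and group the perturbations by rows, so that one short calculation covers all the data. The augmented system is classical [4, 6, 9], and the step $\|J\|_2^2=\|JJ^T\|_2$ is the one used in [12]. Differentiating with respect to individual observations is familiar in regression analysis; see, e.g., [11].

Section 2 contains the proof, Section 3 deals with structured perturbations, and Section 4 works out a small example.

We close this section with the two identities on which the proof rests. Let

$$
N=\begin{bmatrix}A\\B\end{bmatrix},\qquad c=\begin{bmatrix}b\\d\end{bmatrix},\qquad E=\begin{bmatrix}I_m&0\\0&0_{s\times s}\end{bmatrix},\qquad F=[K,G]=[f_1,\dots,f_{m+s}].
$$

The matrix $P$ is the orthogonal projector onto ${\rm null}(B)$, so by (1.2), $APv=0$ if and only if $Pv=0$. The orthogonal projectors $KAP=(AP)^\dagger AP$ and $P$ thus have the same kernel, and so $KAP=P$. It follows that $K=KAPK=PK$. Hence $BK=0$, $BG=BB^\dagger=I_s$, and $AK=AP(AP)^\dagger$ is symmetric. Therefore

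$$
FN=KA+(I_n-KA)(I_n-P)=I_n-P+KAP=I_n, \tag{1.5}
$$

$$
HN^T=K\,[(AK)^T,(BK)^T]=[KAPK,\,0]=[K,0]=FE. \tag{1.6}
$$

## 2 The partial condition number

A feasible vector $x$ solves (1.1) exactly when $A^Tr$ is orthogonal to ${\rm null}(B)$, that is, when $A^Tr+B^T\lambda=0$ for some $\lambda\in\mathbb R^s$. With $y=[r^T,\lambda^T]^T$, these conditions form the square linear system

$$
Nx+Ey=c,\qquad N^Ty=0. \tag{2.1}
$$

Multiplying the second equation by $H$ and by $G^T$, and using (1.6) and $BG=I_s$, gives

$$
Kr=0,\qquad \lambda=-G^TA^Tr. \tag{2.2}
$$

Multiplying the first by $F$ now gives $x=Fc$. In particular, $c=0$ forces $x$, $r$ and $\lambda$ to vanish in turn, so (2.1) is nonsingular. Since (1.2) persists under small perturbations, Cramer's rule shows that $x$ and $y$ are smooth functions of the data near $(N,c)$.

Let a dot denote the derivative in the direction $(\Delta N,\Delta c)$, the stacked form of $(\Delta A,\Delta B,\Delta b,\Delta d)$. From (2.1),

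$$
N\dot x+E\dot y=\Delta c-(\Delta N)x,\qquad N^T\dot y=-(\Delta N)^Ty.
$$

Take $F$ times the first equation minus $H$ times the second. By (1.6) the terms in $\dot y$ cancel, and (1.5) leaves

$$
\dot x=F\big(\Delta c-(\Delta N)x\big)+H(\Delta N)^Ty. \tag{2.3}
$$

As in [12, 13], the partial condition number is defined as the norm of the derivative of $L^Tx$:

$$
\kappa_{LSE}=\max_{(\Delta A,\Delta B,\Delta b,\Delta d)\ne0}\frac{\|L^T\dot x\|_2}{\|(\alpha_A\Delta A,\alpha_B\Delta B,\alpha_b\Delta b,\alpha_d\Delta d)\|_F}. \tag{2.4}
$$

We first express it with one block for each row of the data. The weights of row $i$ are $(\mu_i,\nu_i)=(\alpha_A,\alpha_b)$ if $i\le m$, and $(\mu_i,\nu_i)=(\alpha_B,\alpha_d)$ if $i>m$.

**Theorem 2.1** *Assume (1.2). For every $L\in\mathbb R^{n\times k}$ and all positive weights,*

$$
\kappa_{LSE}=\big\|L^T[J_1,\dots,J_{m+s}]\big\|_2,\qquad J_i=\left[\frac{y_iH-f_ix^T}{\mu_i},\ \frac{f_i}{\nu_i}\right]. \tag{2.5}
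$$

*Proof.* Let $[u_i^T,\varepsilon_i]$ be row $i$ of $[\Delta N,\Delta c]$, and put $z_i=[\mu_iu_i^T,\nu_i\varepsilon_i]^T$. Then (2.3) reads

$$
\dot x=\sum_i\big((y_iH-f_ix^T)u_i+f_i\varepsilon_i\big)=\sum_iJ_iz_i.
$$

The vectors $z_i\in\mathbb R^{n+1}$ are arbitrary, and the denominator in (2.4) is $(\sum_i\|z_i\|_2^2)^{1/2}$. $\square$

Summing over the rows gives the closed formula.

**Theorem 2.2 (Li and Wang [12])** *Assume (1.2). For every $L\in\mathbb R^{n\times k}$ and all positive weights, $\kappa_{LSE}=\|C\|_2^{1/2}$, where, with $H=((AP)^TAP)^\dagger$ and $G=B_A^\dagger$,*

$$
\begin{aligned}
C={}&\left(\frac{\|r\|_2^2}{\alpha_A^2}+\frac{\|r^TAG\|_2^2}{\alpha_B^2}\right)L^TH^2L+\left(\frac{\|x\|_2^2}{\alpha_A^2}+\frac1{\alpha_b^2}\right)L^THL\\
&+\left(\frac{\|x\|_2^2}{\alpha_B^2}+\frac1{\alpha_d^2}\right)L^TGG^TL+\frac1{\alpha_B^2}L^T\big(Hxr^TAGG^T+GG^TA^Trx^TH\big)L.
\end{aligned} \tag{2.6}
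$$

*Proof.* By (2.5), $\kappa_{LSE}^2=\|L^T(\sum_iJ_iJ_i^T)L\|_2$. Since $H$ is symmetric,

$$
J_iJ_i^T=\frac{y_i^2}{\mu_i^2}H^2+\left(\frac{\|x\|_2^2}{\mu_i^2}+\frac1{\nu_i^2}\right)f_if_i^T-\frac{Hx(y_if_i)^T+(y_if_i)x^TH}{\mu_i^2}. \tag{2.7}
$$

The weights are constant on each of the two groups of rows. By (2.2), the sums over these groups are

$$
\begin{array}{c|ccc}
 &\sum y_i^2&\sum f_if_i^T&\sum y_if_i\\ \hline
i\le m&\|r\|_2^2&KK^T=H&Kr=0\\
i>m&\|\lambda\|_2^2=\|r^TAG\|_2^2&GG^T&G\lambda=-GG^TA^Tr.
\end{array}
$$

Hence $L^T(\sum_iJ_iJ_i^T)L=C$. $\square$

The proof is now complete, and it depends on none of the remarks below.

*Remark 2.1* The savings over the earlier arguments are as follows.

- The proof in [12] evaluates six products of Kronecker matrices, three for $A$ and three for $B$. The single expansion (2.7) replaces all six. It also replaces the two Kronecker Gram matrices in [15, (3.9), (3.10)], whose expressions for (1.1) require $A^TA$ to be invertible.
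- In [12], the identity $Kr=0$ comes from the generalized SVD and quoted representations of $K$ and $G$. Here it is the optimality condition multiplied by $H$.
- The derivative is quoted in [12] and [15]. In [7] it is deduced from the quoted nine-block inverse of the augmented matrix and a further lemma of [6]. We need only (1.5) and (1.6), which amount to one block row of that inverse and were proved directly.
- One could also reach (2.6) from the adjoint in [7, Lemma 2.6]. That route first finds the adjoint by trace calculations and then expands the norms of its four components. Grouping by rows makes the adjoint unnecessary, because the matrix of the derivative can be read off from (2.3).

*Remark 2.2* The Kronecker expression in [12, Theorem 2.1] is (2.5) with the columns in another order. Let ${\rm vec}$ stack the columns of a matrix, and let $\Pi_{pq}{\rm vec}(Y)={\rm vec}(Y^T)$ for $Y\in\mathbb R^{p\times q}$. Apply the rule $XYv=(v^T\otimes X){\rm vec}(Y)$ to (2.3) and use (2.2). In the coordinates $(\alpha_A{\rm vec}(\Delta A),\alpha_B{\rm vec}(\Delta B),\alpha_b\Delta b,\alpha_d\Delta d)$, the derivative of $L^Tx$ then has the matrix

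$$
M_{g'}=\left[\frac{(r^T\otimes L^TH)\Pi_{mn}-x^T\otimes L^TK}{\alpha_A},\ -\frac{((r^TAG)\otimes L^TH)\Pi_{sn}+x^T\otimes L^TG}{\alpha_B},\ \frac{L^TK}{\alpha_b},\ \frac{L^TG}{\alpha_d}\right].
$$

Thus $\kappa_{LSE}=\|M_{g'}\|_2$. The factor $\Pi_{sn}$ is misprinted as $\Pi_{sm}$ in [12].

*Remark 2.3* Formulae (2.5) and (2.7) hold, with the same proofs, when each row has its own positive weights $\mu_i,\nu_i$. The argument also covers $s=0$, where the second group of rows is empty and $H=(A^TA)^{-1}$. In that case

$$
\kappa_{LSE}^2=\left\|\frac{\|r\|_2^2}{\alpha_A^2}L^T(A^TA)^{-2}L+\left(\frac{\|x\|_2^2}{\alpha_A^2}+\frac1{\alpha_b^2}\right)L^T(A^TA)^{-1}L\right\|_2,
$$

which is equivalent to the unconstrained formula of [2].

## 3 The structured partial condition number

Let $\mathbb S_1\subseteq\mathbb R^{m\times n}$ and $\mathbb S_2\subseteq\mathbb R^{s\times n}$ be linear subspaces. Restricting (2.4) to $\Delta A\in\mathbb S_1$ and $\Delta B\in\mathbb S_2$ defines the structured partial condition number $\kappa^S_{LSE}$, which is therefore at most $\kappa_{LSE}$.

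Choose bases $A_1,\dots,A_p$ of $\mathbb S_1$ and $B_1,\dots,B_q$ of $\mathbb S_2$ that are orthonormal in the Frobenius inner product. Let $U\in\mathbb R^{n\times p}$ and $V\in\mathbb R^{n\times q}$ have the $j$th columns

$$
HA_j^Tr-KA_jx\qquad\text{and}\qquad HB_j^T\lambda-GB_jx,
$$

respectively. For $\Delta A=\sum_j\xi_jA_j$ and $\Delta B=\sum_j\eta_jB_j$, equation (2.3) becomes

$$
\dot x=U\xi+V\eta+K\Delta b+G\Delta d.
$$

Since $\|\Delta A\|_F=\|\xi\|_2$ and $\|\Delta B\|_F=\|\eta\|_2$, we have proved the following.

**Theorem 3.1** *Assume (1.2). For linear subspaces $\mathbb S_1,\mathbb S_2$, every $L\in\mathbb R^{n\times k}$ and all positive weights,*

$$
\kappa^S_{LSE}=\left\|L^T\left[\frac U{\alpha_A},\frac V{\alpha_B},\frac K{\alpha_b},\frac G{\alpha_d}\right]\right\|_2. \tag{3.1}
$$

*Remark 3.1* Let $Q_1$ and $Q_2$ have the columns ${\rm vec}(A_j)$ and ${\rm vec}(B_j)$. The matrix in (3.1) equals $M_{g'}\,{\rm diag}(Q_1,Q_2,I_m,I_s)$. In [12] the subspaces are described by structure matrices with orthogonal columns. Normalizing those columns and taking them as $Q_1$ and $Q_2$ recovers [12, Theorem 3.1].

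## 4 A numerical example

The following case can be checked by hand and has a nonzero cross term in (2.6).

*Example 4.1* Take $A=L=I_2$, $B=[0,1]$, $b=[1,1]^T$, $d=0$ and unit weights. Then $K=H={\rm diag}(1,0)$, $G=[0,1]^T$, $x=[1,0]^T$ and $y=[0,1,-1]^T$. The blocks in (2.5) are

$$
J_1=\begin{bmatrix}-1&0&1\\0&0&0\end{bmatrix},\qquad J_2=\begin{bmatrix}1&0&0\\0&0&0\end{bmatrix},\qquad J_3=\begin{bmatrix}-1&0&0\\-1&0&1\end{bmatrix}.
$$

Both $\sum_iJ_iJ_i^T$ and (2.6) give

$$
C=\begin{bmatrix}4&1\\1&2\end{bmatrix},\qquad \kappa_{LSE}=\sqrt{3+\sqrt2}.
$$

The off-diagonal entries come from the first column of $J_3$. To confirm this column directly, replace $B$ by $[t,1]$. The solution becomes $\frac{1-t}{1+t^2}[1,-t]^T$, whose derivative at $t=0$ is $[-1,-1]^T$.
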